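\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mCKP}{\ensuremath{\mathsf{MinCKP}}}
\newcommand{\mSUB}{\ensuremath{\mathsf{MaxSUB}}}

\title{A Greedy Approximation Scheme for the\\
Minimum Complex-Demand Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
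In the minimum complex-demand knapsack problem, one is given non-negative
planar vectors with non-negative costs and seeks a cheapest subset whose sum
reaches a prescribed length. Nguyen, Elbassioni, Karapetyan and Khonji
obtained a polynomial time approximation scheme by solving and rounding a
non-convex relaxation. We give a short, self-contained proof of their theorem
that uses no relaxation: it is enough to run the textbook greedy scheme for
Knapsack on $O(n^2)$ orderings of the $n$ items. The argument extends to
non-negative vectors of any fixed dimension, which answers a question of these
authors. We also shorten their rounding argument for submodular quadratic
maximization under a sum-of-squares constraint with non-negative coefficients.
\end{abstract}

\section{Introduction}

The output of a generator in an alternating current system is a vector in the
plane, whose coordinates are its active and reactive power. Outputs add as
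vectors, and the apparent power supplied is the length of the sum. Selecting
generators to meet a demand, or consumers to fit a capacity, therefore leads
to a knapsack problem in which the constraint is a sum of squares of linear
functions.

The packing version is the \emph{Complex-Demand Knapsack Problem} (CKP) of
\citet{YC13}. With non-negative data it has a polynomial time approximation
scheme (PTAS) \citep{CEK16}, and so does its extension to a fixed number of
squares \citep{EN17}. For an arbitrary number of squares, \citet{KPRS22}
achieved the ratio $\phi=(\sqrt5-1)/2$.

For the covering version, \mCKP, \citet{EKN19} gave a quasi-polynomial time
scheme. The existence of a PTAS is the main theorem of \citet{NEKK23}, whose
proof is the only earlier one we know. It solves the non-convex continuous
relaxation by binary search on the objective value. Each step of the search
enumerates basic solutions of a dual linear program, approximates the roots of
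quadratic equations, and solves $O(n^2)$ linear programs. A further linear
program, combined with partial enumeration, rounds the result, and a
bit-length argument restores exact feasibility.

This paper makes the following contributions.
\begin{itemize}
\item We prove that \mCKP\ with non-negative data has a PTAS
(Theorem~\ref{thm:main}). Of the steps just listed, only partial enumeration
remains. The rest of the proof consists of two facts: two distinct lines cross
at most once, and $\|\bu+\bd\|\ge\|\bu\|$ whenever $\bu^\top\bd\ge0$. The
algorithm sorts and scans lists, using $O(n^{\lceil1/\epsilon\rceil+3})$
arithmetic operations. The earlier time bound was
$n^{2/\epsilon+O(1)}L^{O(1)}$ for input length $L$. The same argument handles
any fixed number of squares (Theorem~\ref{thm:K}), a case left open by
\citet{NEKK23}.

\item Independently of this, we revisit their second problem, \mSUB, which has
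a submodular quadratic objective and a packing constraint with non-negative
coefficients. One convexity argument replaces the case analysis in their pipage
rounding. Given an $\alpha$-approximation algorithm for the relaxation
$\mathcal F_1$ defined in Section~\ref{sec:sub}, we obtain the ratio
$0.3\alpha$ in place of $\alpha\phi^2/2\approx0.19\alpha$
(Theorem~\ref{thm:sub}).
\end{itemize}

\paragraph{Remark}
The tools behind Theorem~\ref{thm:main} are known. The ratio rule for Knapsack
is due to \citet{D57}, and its combination with partial enumeration to
\citet{S75}. Treating a convex function of a few linear forms through
polynomially many linear problems is the idea of \citet{HT89} and
\citet{OR04}. The count of ratio orderings in Lemma~\ref{lem:orders} is used by
\citet[Section~2]{HK17} for Knapsack with parametric weights. The
complementary slackness conditions of \citet{NEKK23} can also be read as a
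ratio threshold. Our observation is that a greedy solution can be compared
directly with an \emph{integral} optimum, so that no fractional optimum has to
be found.

\section{Problem Formulations and Notation}

Given $\bc,\bp,\bq\in\QQ_+^n$ and a rational $C>0$, the covering problem is
\[
(\mCKP)\qquad \min_{\bx\in\{0,1\}^n}\ \bc^\top\bx
\quad\text{s.t.}\quad (\bp^\top\bx)^2+(\bq^\top\bx)^2\ge C .
\]
Item $i$ has cost $c_i$ and output $\bv_i=(p_i,q_i)$. We select the items of
cost zero in advance, remove them from the instance, and call their total
output $\bv_0$. Thus $c_i>0$ for every remaining item.\footnote{\citet{NEKK23}
likewise reduce to positive costs, and also preselect any items of negative
cost. One can do the same here, and the guarantee then concerns the cost of the
remaining items. No finite ratio is possible for a total that includes negative
costs, unless $\mathrm P=\mathrm{NP}$: take $\bc=\bp$, $\bq=\mathbf 0$,
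$C=B^2$ with $B>0$, and add an item of output zero and cost $-B$. The optimum
is $0$ exactly when some subset of the $p_i$ sums to $B$.} We assume that the
set of all items is feasible, since otherwise no set is.

Given $\bp_1,\dots,\bp_K\in\QQ_+^n$, a rational $C>0$, and a matrix
$A\in\QQ^{n\times n}$ with non-positive off-diagonal entries, the packing
problem is
\[
(\mSUB)\qquad \max_{\bx\in\{0,1\}^n}\ \bx^\top A\bx
\quad\text{s.t.}\quad \sum_{k=1}^K(\bp_k^\top\bx)^2\le C .
\]
Its constraint reads $\bx^\top Q\bx\le C$, where $Q=\sum_k\bp_k\bp_k^\top$ has
non-negative entries. We delete every item with $A_{ii}<0$ or $Q_{ii}>C$, as
no optimal solution uses one.

\paragraph{Approximation algorithms}
Let $\opt$ denote the optimal value. A PTAS for a minimization problem finds a
feasible solution of cost at most $(1+\epsilon)\opt$, in polynomial time for
each fixed $\epsilon>0$. An $\alpha$-approximation algorithm for a maximization
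problem finds a feasible solution of value at least $\alpha\,\opt$ in
polynomial time.

\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For
$X\subseteq[n]$, put $c(X)=\sum_{i\in X}c_i$ and
$\bv(X)=\bv_0+\sum_{i\in X}\bv_i$. Then $X$ is feasible for \mCKP\ if and only
if $\|\bv(X)\|^2\ge C$. The \emph{ratio} of item $i$ in direction $\bu$ is
$\bu^\top\bv_i/c_i$. An ordering of $[n]$ is \emph{$\bu$-greedy} if these
ratios are non-increasing along it.

\section{An Approximation Scheme for MinCKP}

The scheme guesses the most expensive items of an optimal set $O$, and then
adds cheap items in a $\bv(O)$-greedy order. The vector $\bv(O)$ is unknown,
but only the ordering matters, and there are few orderings to try.

\begin{theorem}\label{thm:main}
\mCKP\ with non-negative costs and outputs admits a PTAS. For every rational
$\epsilon>0$, Algorithm~\ref{alg:greedy} finds a feasible set of cost at most
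$(1+\epsilon)\opt$, using $O(n^{\lceil1/\epsilon\rceil+3})$ arithmetic
operations on rationals of polynomial length.
\end{theorem}

\begin{lemma}\label{lem:orders}
With $O(n^3\log n)$ operations one can compute a family $\Pi$ of at most
$\binom n2+1$ orderings that contains a $\bu$-greedy ordering for every
non-zero $\bu\in\RR_+^2$.
\end{lemma}

\begin{proof}
After scaling, $\bu=(1-t,t)$ with $t\in[0,1]$, and the $n$ ratios are affine
functions of $t$. Two distinct affine functions agree in at most one point.
These points cut $[0,1]$ into at most $\binom n2+1$ intervals. For each
interval, sort the items by their ratios at its midpoint. Distinct functions do
not meet in the interior of the interval, so by continuity this ordering is
greedy on the whole closed interval.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Greedy Scheme for} \mCKP}\label{alg:greedy}
\begin{algorithmic}[1]
\Require An instance of \mCKP\ and an accuracy $\epsilon>0$
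\Ensure A feasible set of cost at most $(1+\epsilon)\opt$
\State Compute the family $\Pi$ of Lemma~\ref{lem:orders}, and let
$h\gets\lceil1/\epsilon\rceil$
\For{each $S\subseteq[n]$ with $|S|\le h$ and each $\pi\in\Pi$}
  \State List the items $i\notin S$ with $c_i\le\epsilon\,c(S)$ in the order $\pi$
  \State For each prefix $P$ of the list, including the empty one, make
  $S\cup P$ a candidate
\EndFor
\State \Return a cheapest feasible candidate
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $O(n^{h+2})$ pairs $(S,\pi)$, and running sums evaluate all the
candidates of one pair in $O(n)$ operations. It remains to exhibit a feasible
candidate of cost at most $(1+\epsilon)\opt$.

Let $O$ be an optimal set. If $|O|\le h$, then $O$ is a candidate. Otherwise,
let $S$ consist of $h$ most expensive items of $O$. Put $\bu=\bv(O)$, which is
non-zero as $C>0$, and let $\pi\in\Pi$ be $\bu$-greedy. Every item of
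$O\setminus S$ costs at most $c(S)/h\le\epsilon\,c(S)$, so it is on the list
for $(S,\pi)$. Hence there is a shortest prefix $P$ for which $X=S\cup P$
satisfies $c(X)\ge c(O)$. This prefix is non-empty, and its last item costs at
most $\epsilon\,c(S)$. Therefore
\[
c(O)\le c(X)\le(1+\epsilon)\,c(O).
\]

To see that $X$ is feasible, let $\rho\ge0$ be the ratio of the last item of
$P$ in direction $\bu$. The items of $X\setminus O$ lie in $P$, so their ratios
are at least $\rho$. The items of $O\setminus X$ come after $P$ on the list, so
their ratios are at most $\rho$. Thus $\bd=\bv(X)-\bv(O)$ satisfies
\[
\bu^\top\bd
=\sum_{i\in X\setminus O}\bu^\top\bv_i-\sum_{i\in O\setminus X}\bu^\top\bv_i
\ \ge\ \rho\,\bigl(c(X)-c(O)\bigr)\ \ge\ 0 ,
\]
and so $\|\bv(X)\|^2=\|\bu\|^2+2\bu^\top\bd+\|\bd\|^2\ge\|\bu\|^2\ge C$.
\end{proof}

This completes the proof of the main theorem. The dimension entered only
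through Lemma~\ref{lem:orders}, which leads to the following extension.

\begin{theorem}\label{thm:K}
For every fixed $K\ge2$, there is a PTAS for minimizing $\bc^\top\bx$ over
$\bx\in\{0,1\}^n$ subject to $\sum_{k=1}^K(\bp_k^\top\bx)^2\ge C$, where
$\bc,\bp_1,\dots,\bp_K\in\QQ_+^n$ and $C>0$.
\end{theorem}

\begin{proof}
The outputs $\bv_i$ now lie in $\QQ_+^K$. It suffices to compute a family
containing a $\bu$-greedy ordering for each $\bu$ in the simplex
$\Delta=\{\bu\in\RR_+^K:\sum_ku_k=1\}$. Write $r_i(\bu)=\bu^\top\bv_i/c_i$. The
hyperplanes $r_i(\bu)=r_j(\bu)$, taken over pairs of distinct linear forms, cut
$\Delta$ into closed polytopes of dimension $K-1$. As before, sorting at a
relative interior point of one polytope gives an ordering that is greedy on all
of it. The average of $K$ affinely independent vertices is such a point.

Every vertex is the unique solution of $\sum_ku_k=1$ together with $K-1$
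equations of the form $r_i(\bu)=r_j(\bu)$ or $u_k=0$. So we solve all
$n^{O(K)}$ non-singular systems of this form, and sort at the average of every
$K$ of the solutions. This gives the required family, of size $n^{O(K^2)}$, in
polynomial time.
\end{proof}

\section{Pipage Rounding for MaxSUB}\label{sec:sub}

Let $\ba$ and $\bb$ be the diagonals of $A$ and $Q$, and let $A^*$ and $Q^*$ be
these matrices with their diagonals set to zero. The multilinear functions
\[
f(\bx)=\bx^\top A^*\bx+\ba^\top\bx,\qquad
g(\bx)=\bx^\top Q^*\bx+\bb^\top\bx
\]
agree with $\bx^\top A\bx$ and $\bx^\top Q\bx$ on binary vectors. We use the
relaxation that \citet{NEKK23} analyze, following \citet{KPRS22}:
\[
(\mathcal F_1)\qquad
\max\{f(\bx):\ \bx\in[0,1]^n,\ \bx^\top Q\bx\le C,\ \bb^\top\bx\le C\}.
\]
The last constraint is needed. Without it, the instance $A=Q=I$, $C=1$ would
have fractional value $\sqrt n$, while $\opt=1$.

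\begin{theorem}\label{thm:sub}
Fix a rational $\theta$ with $0<\theta<\phi$, for example $\theta=3/5$. An
$\alpha$-approximation algorithm for $\mathcal F_1$ yields an
$(\alpha\theta/2)$-approximation algorithm for \mSUB.
\end{theorem}

We keep the outline of \citet{KPRS22} and \citet{NEKK23}: scale, round pairs of
coordinates, and compare with a single item. The rounding step below moves
along the direction that \citet{KPRS22} use for linear objectives, and applies
the usual convexity argument of pipage rounding \citep{AS04,CCPV11}.

\begin{lemma}\label{lem:pipage}
If $\by\in[0,1]^n$ has two fractional coordinates $y_i,y_j$, then they can be
changed within $[0,1]$ so that at least one becomes integral, $f$ does not
decrease, and $g$ does not increase.
\end{lemma}

\begin{proof}
Let $\bd$ be supported on $\{i,j\}$, with
$(d_i,d_j)=(\partial_jg(\by),-\partial_ig(\by))$, or with $(d_i,d_j)=(1,-1)$ if
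both derivatives vanish. Then $\nabla g(\by)^\top\bd=0$, and $d_id_j\le0$
because $\nabla g(\by)\ge\mathbf 0$. Hence, for all real $t$,
\[
g(\by+t\bd)=g(\by)+2Q_{ij}d_id_jt^2\le g(\by).
\]
The coefficient of $t^2$ in $f(\by+t\bd)$ is $(A_{ij}+A_{ji})d_id_j\ge0$, so
$f$ is convex on this line. The line meets $[0,1]^n$ in a segment containing
$\by$, and an endpoint with the larger value of $f$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Compute $\bx$ feasible for $\mathcal F_1$ with $f(\bx)\ge\alpha\,\opt\ge0$. Then
$g(\theta\bx)\le(\theta^2+\theta)C\le C$. Also
$f(\theta\bx)\ge\theta f(\bx)$, since $\bx^\top A^*\bx\le0$. Starting from
$\theta\bx$, apply Lemma~\ref{lem:pipage} repeatedly to the first two
fractional coordinates. After fewer than $n$ steps we reach a vector $\by$ with
at most one fractional coordinate, $g(\by)\le C$ and
$f(\by)\ge\alpha\theta\,\opt$.

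If $\by$ is integral, return it. Otherwise, round its fractional coordinate
$y_i$ down to obtain $\overline\by$. Both $\overline\by$ and the $i$th unit
vector are feasible, and $f(\by)\le f(\overline\by)+a_i$ because $A^*\le0$ and
$a_i\ge0$. The better of the two therefore has value at least $f(\by)/2$.

Finally, we bound the size of the numbers. At any time, every fractional
coordinate except the first, say $z$, still has its initial value. The
fractional value left by a step, if any, is thus a quotient of two affine
functions of $z$ whose coefficients have length polynomial in the input size.
So each step adds only polynomially many bits.
\end{proof}

\section{Conclusion}

For non-negative data, the PTAS for \mCKP\ follows from the greedy scheme for
Knapsack, once the items are ranked in the direction of the optimal output.
Polynomially many rankings suffice whenever the number $K$ of squares is fixed.
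Our bound on their number is exponential in $K$, so the method does not address
the case in which $K$ is part of the input. It also uses a single ranking for a
single constraint, and several simultaneous covering constraints would need a
further argument.

\end{document}
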